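# Blind Regression for Tensors: One Cosine Model Decides Which Regular Patterns Permit Stable Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In *blind regression*, the entries of an array are noisy values of an unknown continuous function of unobserved features, drawn independently for each index from compact spaces. We ask which *fixed* sets of observed entries allow a tensor of fixed order $t$ to be completed in this model. We consider patterns that do not depend on the features and are *regular*: all indices are observed comparably often, and any two are observed together much less often. Completion must be *stable* under perturbations of the data whose average size has a known bound tending to zero.

We prove that a regular pattern permits stable completion for every model if and only if it does so for one model, $\cos(\theta_1+\dots+\theta_t)$ with uniform angles. For every model and regular pattern, we also characterize the optimal limiting error under such perturbations. One estimator attains this error without knowing the model. Under a quantitative form of the criterion, it has a polynomial error bound, with a small exponent, for Lipschitz functions of finite-dimensional features. The estimator takes exponential time.

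As examples, a block design suffices for all models exactly when its missing blocks have first-order Taylor stencils with *integer* coefficients. Multiplication tables of growing finite groups suffice exactly when the groups are eventually perfect.

# 1 Introduction

## 1.1 Background

Ratings often depend on a user, an item and a context, and so form a tensor. The observed entries are seldom a uniform sample. Catalogues differ between markets, and experiments follow designs that omit whole combinations of factors.

Song's thesis [23] and the related paper [17] introduced blind regression for such data under uniform sampling. The thesis treats tensors by flattening them into matrices. Its first open question asks for an approach that uses the tensor structure, and suggests a Taylor stencil on four of the eight corners of a cube.

The choice of corners turns out to matter. Every additive $2\times2\times2$ tensor satisfies both

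$$R_{111}=R_{100}+R_{010}+R_{001}-2R_{000},\qquad 2R_{111}=R_{011}+R_{101}+R_{110}-R_{000}.\tag{1.1}$$

Split each mode of a large tensor into two halves, and observe the four blocks named on one of the right-hand sides. We show that the first choice permits consistent completion for every latent function. The second does not, even without noise, although it covers every pair of indices. The obstruction is the division by 2. Our main theorem says that, on regular patterns, additive relations modulo $2\pi$ account for every failure of this kind.

## 1.2 Related Work

**Random sampling:** Nearest neighbor methods for blind regression are developed in [18], and spectral methods in [25]. Least squares over block models is analyzed in [10], and our estimator builds on it. For tensors, Yu and Xi [26] obtain nearly linear sample size using side information. Barak and Moitra [3] relate efficient completion to random parity problems.

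**Fixed patterns:** Heiman, Schechtman and Shraibman [14] and Bhojanapalli and Jain [6] complete matrices observed on strong expanders. Chatterjee [8] characterizes stable completion of worst-case low-rank matrices, where the pattern must be dense. Chen, Xi and Yu [9] treat arbitrary patterns for additive and rank-one matrices.

The closest tensor results are those of Harris and Zhu [13] and Harris, López, Read and Zhu [12]. They cover worst-case tensors of bounded norm, and their bounds vanish as a normalized second eigenvalue vanishes. We assume independent features. In return, we allow all continuous functions and obtain a necessary and sufficient condition. Some sparse patterns meet it, as do some with entire blocks missing.

**Algebraic obstructions:** Integer lattices are known to govern exact rank-one tensor completion [16]. The exact form of our obstruction is the *abelian embedding* of Bhangale, Khot and Minzer [5]. Symmetry groups of latent functions of two variables are studied by Lovász and Szegedy [19].

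**Techniques:** Conditioning on a few variables to remove correlations comes from [20, 21]. Brandão and Harrow [7] use it on graphs of large degree and for measured quantum states. Lemma 4 uses a commutator argument of Ribet [22]. Lemma 5 uses the idea, from three-player games [4, 15], that a third tensor factor forces operators to commute.

## 1.3 Our Contribution

All results concern independent features and regular patterns, as defined in Section 2.

Theorem 1 identifies the patterns that permit stable completion for every model. The condition is *phase rigidity*: if unit complex numbers attached to the indices multiply to nearly 1 on most observed entries, they must do so on most entries.

Theorem 2 treats each model separately. It expresses the optimal limiting error under vanishing perturbations through the symmetries of the model. Knowledge of the function and the feature distributions does not reduce this error.

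Theorem 3 gives a finite-sample bound under a quantitative form of phase rigidity. The model enters this bound only through the covering properties of its feature spaces.

## 1.4 Organization of the Paper

Sections 2 and 3 give the model and the estimator. Section 4 states the theorems and derives them from five lemmas, which are proved in Section 5. Section 6 works out examples, and Section 7 lists open questions. Standard facts are collected in the Appendix.

# 2 Model and Notation

## 2.1 Model and Assumptions

Fix $t\ge2$. Let $V_1,\dots,V_t$ be disjoint index sets, with union $V$ and $n=|V|$. An *entry* is a tuple $e=(e_1,\dots,e_t)\in\prod_jV_j$, also regarded as a subset of $V$. Each index $v$ has a feature $x_v$, and $x_e=(x_{e_1},\dots,x_{e_t})$. The target is $R(e)=f(x_e)$. For $e$ in a set $\Omega$ of $N$ entries, we observe

$$A(e)=R(e)+\eta_e+\xi_e.$$

**Assumptions.**

1. Each $\mathcal X_j$ is a compact metric space with a Borel probability measure $\mu_j$. The function $f:\prod_j\mathcal X_j\to[-1,1]$ is continuous. These objects form the *model*, and $\mu=\bigotimes_j\mu_j$.
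2. The features are independent, with $x_v\sim\mu_j$ for $v\in V_j$.
3. Given the features, the $\eta_e$ are independent and centered, with $|\eta_e|\le b$.
4. The *perturbations* $\xi_e$ are arbitrary random variables with $N^{-1}\sum_{e\in\Omega}\mathbb E|\xi_e|\le\zeta$. The level $\zeta\ge0$ is known.
5. The pattern $\Omega$ is deterministic. With $D=N/n$, every index lies in between $D/C_0$ and $C_0D$ observed entries.

Let $\delta D$ be the largest number of observed entries containing two given distinct indices. We assume $\delta+\zeta<1$.

In asymptotic statements, $n\to\infty$ while the model, $b$ and $C_0$ stay fixed. A sequence of patterns is *regular* if $\delta\to0$. This allows $N/n$ to grow arbitrarily slowly.

We always take the model in *reduced* form, which does not change the law of $R$. Restrict each $\mathcal X_j$ to the support of $\mu_j$, and put

$$d_j(x,x')=\sup|f(\dots,x,\dots)-f(\dots,x',\dots)|,$$

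where the supremum is over the other arguments. Identify points at distance zero. Each $(\mathcal X_j,d_j)$ is then compact, and $|f(x)-f(x')|\le\sum_jd_j(x_j,x_j')$.

## 2.2 Notations

We write $\operatorname{av}_\Omega$ and $\operatorname{av}_{\rm all}$ for averages over observed entries and over all entries. The letter $Q$ stands for either choice. Constants $C$ depend only on $t,b,C_0$ unless stated otherwise.

Let $p_v$ be the fraction of observed entries that contain $v$. Assumption 5 gives

$$n/N\le\delta,\qquad 1/n\le C_0\delta,\qquad p_v\le C_0/n,\qquad C_0^{-2}\le p_v|V_j|\le C_0\quad(v\in V_j).\tag{2.1}$$

Let $r_k$ be the infimum of those $r$ for which every $\mathcal X_j$ has a partition into at most $k$ Borel sets of diameter at most $r$. By compactness, $r_k\to0$.

**Phases:** For $w:V\to\mathbb T=\{z\in\mathbb C:|z|=1\}$, write $w_e=\prod_jw_{e_j}$. A sequence of patterns is *phase rigid* if, for every sequence of such maps,

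$$\operatorname{av}_\Omega|w_e-1|^2\to0\quad\Longrightarrow\quad\operatorname{av}_{\rm all}|w_e-1|^2\to0.$$

This property passes to subsequences, since we can take $w\equiv1$ elsewhere. The *cosine model* has uniform features on $\mathbb T$ and $f(x)=\operatorname{Re}(x_1\cdots x_t)$.

**Symmetries:** Let $G_j$ be the compact group of bijective isometries of $\mathcal X_j$ that preserve $\mu_j$. The symmetry group of the model is

$$\Gamma=\{g\in G_1\times\dots\times G_t:f\circ g=f\}.$$

A *relabelling* assigns some $g_v\in G_j$ to each $v\in V_j$. With $g_e=(g_{e_1},\dots,g_{e_t})$, its *cost* is $\operatorname{av}_\Omega\|f\circ g_e-f\|_{L^1(\mu)}$.

## 2.3 Performance Metrics

For a tensor $X$, put $\|X\|^2=\operatorname{av}_{\rm all}X(e)^2$. We use $\mathrm{MSE}=\mathbb E\|\hat R-R\|^2$. The expected $\epsilon$-risk of [23], evaluated on all entries, is at most $\mathrm{MSE}/\epsilon^2$.

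Our benchmark measures how far cheap relabellings can move the tensor. Define

$$\mathcal A_n(\theta)=\sup\ \tfrac12\,\mathbb E\operatorname{av}_{\rm all}\|f\circ g_e-f\circ g'_e\|_{L^2(\mu)}^2.$$

Here $g,g'$ are independent draws from a finitely supported distribution on relabellings of cost at most $\theta$, and the supremum is over such distributions. The *ambiguity* is

$$\mathcal A=\lim_{\theta\downarrow0}\limsup_{n\to\infty}\mathcal A_n(\theta).$$

# 3 Description of the Algorithm

## 3.1 Penalized Block Fits

Set $k=\lceil(\delta+\zeta)^{-1/((t+1)(t+9))}\rceil$. Then $k\ge2$ and

$$k^{(t+1)/2}(\delta+\zeta)^{1/(2t+2)}\le Ck^{-4}.\tag{3.1}$$

A *fit* consists of labels $z\in[k]^V$ and an array $B:[k]^t\to[-1,1]\cap k^{-1}\mathbb Z$. Its label frequencies are $\hat\nu_j(a)=\sum_{v\in V_j}p_v\mathbf 1\{z_v=a\}$. With $\operatorname{Gini}(\nu)=1-\|\nu\|_2^2$, its score is

$$\mathcal L(B,z)=\operatorname{av}_\Omega\big(A(e)-B(z_e)\big)^2+\frac1k\sum_j\operatorname{Gini}(\hat\nu_j).$$

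A fit is *near-optimal* if its score is within $k^{-3}$ of the minimum. Let $\mathcal C$ be the set of tensors $e\mapsto B(z_e)$ given by near-optimal fits. The **blind estimator** $\hat R$ is the center of the smallest ball containing $\mathcal C$. It uses only the data, $\Omega$ and $\zeta$.

## 3.2 Some Intuition

Least squares alone could spend different labels on different regions of $\Omega$, and would then say nothing about entries that mix regions. The concave penalty makes all regions use the same labels in the same proportions. The remaining freedom is to apply symmetries of $f$ that vary from index to index.

To make this precise, call a probability measure on $\mathcal X_j\times[k]$ with first marginal $\mu_j$ a *soft label*. Given soft labels $\pi_v$ with second marginals $\nu_v$, put

$$\pi_e=\bigotimes_j\pi_{e_j},\qquad \bar\nu_j=\sum_{v\in V_j}p_v\nu_v,\qquad \Lambda(B,\pi_e)=\int(f(x)-B(a))^2\,d\pi_e(x,a),$$

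$$u=\operatorname{av}_\Omega\Lambda(B,\pi_e)+\sum_j\sum_{v\in V_j}p_v\|\nu_v-\bar\nu_j\|_1.\tag{3.2}$$

We will show that every near-optimal fit behaves like a family of soft labels with small $u$.

# 4 Main Theorems

## 4.1 Patterns that Suffice for Every Model

**Theorem 1.** *Under Assumptions 1–5, the following are equivalent for a regular sequence of patterns.*

*(a) The sequence is phase rigid.*

*(b) The blind estimator has $\mathrm{MSE}\to0$ for every model, every noise and all perturbations of level $\zeta\to0$.*

*(c) For the noiseless cosine model and every sequence $\zeta\to0$, some estimator has $\mathrm{MSE}\to0$ under all perturbations of that level.*

Statement (b) includes the ordinary noisy problem, $\zeta=0$. For matrices, phase rigidity is a robust form of connectivity. For $t\ge3$ it also has arithmetic content, as (1.1) shows.

### 4.1.1 Proof of Theorem 1

By Theorem 2 below, it is enough to decide when $\mathcal A=0$.

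Assume (a). By Lemma 4, every sequence of relabellings with vanishing cost satisfies $\operatorname{av}_{\rm all}\|f\circ g_e-f\|_1\to0$. The variance defining $\mathcal A_n(\theta)$ is at most

$$\mathbb E\operatorname{av}_{\rm all}\|f\circ g_e-f\|_2^2\le2\,\mathbb E\operatorname{av}_{\rm all}\|f\circ g_e-f\|_1.$$

Hence $\mathcal A_n(\theta_n)\to0$ whenever $\theta_n\to0$. So $\mathcal A=0$, and Theorem 2(i) gives (b). Clearly (b) implies (c).

Suppose (a) fails, as witnessed by phases $w$. In the cosine model, let $g_v$ be multiplication by $w_v$. Then $\|f\circ g_e-f\|_2^2=|w_e-1|^2/2$, so the cost $\theta_n$ of $g$ tends to zero. The uniform distribution on $g$ and the identity gives

$$\mathcal A_n(\theta_n)\ge\tfrac18\operatorname{av}_{\rm all}|w_e-1|^2.\tag{4.1}$$

Thus $\mathcal A>0$, and (c) fails by Theorem 2(ii). □

## 4.2 The Limiting Error for a Given Model

**Theorem 2.** *Under Assumptions 1–5, fix a model and a regular sequence of patterns.*

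*(i) For every noise and all perturbations of level $\zeta\to0$, the blind estimator has $\limsup\mathrm{MSE}\le\mathcal A$.*

*(ii) There are perturbations of some level $\zeta\to0$ under which every estimator has $\limsup\mathrm{MSE}\ge\mathcal A$, even if the model is known and there is no noise. With neither noise nor perturbations, every estimator has $\mathrm{MSE}\ge\mathcal A_n(0)$.*

In particular, **if $\Gamma$ is trivial, every regular pattern suffices**. Indeed, the continuous function $g\mapsto\|f\circ g-f\|_1$ then vanishes only at the identity of $\prod_jG_j$. By compactness, a relabelling of vanishing cost is close to the identity at almost all indices, so $\mathcal A=0$.

### 4.2.1 Proof of Theorem 2

The upper bound uses two lemmas. Lemma 2 replaces near-optimal fits by soft labels, after conditioning on an auxiliary variable $W$. Lemma 3 rounds the soft labels to a relabelling.

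(i) Let $\mathsf r$ be the radius of the ball that defines $\hat R$. Then $\|\hat R-R\|\le\mathsf r+\operatorname{dist}(R,\mathcal C)$. The second term tends to zero in mean square by Lemma 2(iii). It remains to show that $\limsup\mathbb E\mathsf r^2\le\mathcal A$.

Fix $M\ge2$. By (A1), some distribution on $\mathcal C$ has variance $\mathsf r^2$. Averaging over $M$ independent draws from it shows that there are $R^1,\dots,R^M\in\mathcal C$ with

$$\Big(1-\frac1M\Big)\mathsf r^2\le\frac1{2M^2}\sum_{l,l'}\|R^l-R^{l'}\|^2.\tag{4.2}$$

Apply Lemma 2 to the corresponding fits, and Lemma 3 to each resulting family of soft labels. We obtain $W$-measurable relabellings $g^1,\dots,g^M$ whose expected costs tend to zero. Together with Lemma 2(i), Lemma 3 also gives

$$\mathbb E\operatorname{av}_{\rm all}|R^l(e)-f(g^l_ex_e)|\to0.$$

By Lemma 2(i) again, the law of $x_e$ given $W$ is close to $\mu$ on average. All quantities are bounded, so

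$$\mathbb E\|R^l-R^{l'}\|^2=\mathbb E\operatorname{av}_{\rm all}\|f\circ g_e^l-f\circ g_e^{l'}\|_2^2+o(1).$$

For fixed $\theta>0$, all $M$ costs are at most $\theta$ with probability tending to one. Therefore (4.2) yields $(1-1/M)\mathbb E\mathsf r^2\le\mathcal A_n(\theta)+o(1)$. Let $n\to\infty$, then $\theta\downarrow0$ and $M\to\infty$.

(ii) Draw features $y_v$ as in Assumption 2. Independently draw $g$ from a distribution allowed in $\mathcal A_n(\theta)$. Put

$$x_v=g_vy_v,\qquad \xi_e=f(y_e)-f(x_e).$$

Then $x$ satisfies Assumption 2, and $\xi$ has level $\theta$. The data are $A(e)=f(y_e)$ and do not involve $g$. Conditionally on $y$, the error at $e$ is therefore at least the variance of $f(g_ey_e)$ over $g$. Averaging gives the quantity whose supremum is $\mathcal A_n(\theta)$.

Taking $\theta=0$ proves the last assertion. For the first, choose $\theta_n\to0$ with $\limsup\mathcal A_n(\theta_n)\ge\mathcal A$, and use nearly optimal distributions. □

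## 4.3 A Finite-Sample Bound

**Theorem 3.** *Under Assumptions 1–5, suppose that for some $\kappa\ge1$ and $\sigma\in[0,1]$,*

$$\operatorname{av}_{\rm all}|w_e-1|^2\le\kappa\big(\operatorname{av}_\Omega|w_e-1|^2+\sigma\big)\quad\text{for all }w:V\to\mathbb T.\tag{4.3}$$

*Then, with $k$ as in Section 3, the blind estimator satisfies*

$$\mathrm{MSE}\le C\kappa^2(\log k)\big(\sigma+r_k^2+k^{-1/2}\big)^{5^{2-t}}.$$

If $f$ is $L$-Lipschitz in each feature on $([0,1]^d,\ell_\infty)$, then $r_k\le2Lk^{-1/d}$. For bounded $\kappa$ and $\sigma=0$, the error is then $O((\delta+\zeta)^c)$ with $c=c(t,d)>0$. The estimator needs none of $L,d,\kappa,\sigma$. We do not claim that the exponent is optimal.

### 4.3.1 Proof of Theorem 3

We represent soft labels by isometries and apply Lemma 5, which extends (4.3) from phases to unitary operators.

By (A1), $\hat R$ lies in the convex hull of $\mathcal C$. It suffices to bound the error of the near-optimal fit $(B,z)$ farthest from $R$. Apply Lemma 2 to this fit, and condition on $W$.

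For $v\in V_j$, define $F_v:\mathbb R^k\to L^2(\mu_j)$ by

$$(F_vh)(x)=\mathbb E_{\pi_v}\big[h(a)/\sqrt{\nu_v(a)}\ \big|\ x\big].$$

This is a contraction by Jensen's inequality. Hence $U_v=(F_v,\sqrt{I-F_v^*F_v})$ is an isometry into $L^2(\mu_j)\oplus\mathbb R^k$. Regard $f$ as a vector in the tensor product of the first summands. Put

$$U_e=\bigotimes_jU_{e_j},\qquad\psi_e(a)=B(a)\prod_j\sqrt{\nu_{e_j}(a_j)},\qquad\psi(a)=B(a)\prod_j\sqrt{\bar\nu_j(a_j)}.$$

Expanding the square gives $\Lambda(B,\pi_e)=\|U_e\psi_e-f\|^2$. Since $(\sqrt s-\sqrt{s'})^2\le|s-s'|$, we also have $\|\psi_e-\psi\|^2\le\sum_j\|\nu_{e_j}-\bar\nu_j\|_1$. Consequently,

$$\operatorname{av}_Q\|\psi_e-\psi\|^2\le Cu,\qquad \operatorname{av}_\Omega\|U_e\psi-f\|^2\le Cu.$$

In each mode, the ranges of the $U_v$ span a finite-dimensional space. Complexify it, identify $\mathbb C^k$ with a subspace, and extend each $U_v$ to a unitary. Operators on different modes commute, so

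$$\|U_e\psi-U_{e'}\psi\|\le\sum_j\|U_{e_j}\psi-U_{e'_j}\psi\|.$$

Take $e$ uniform among all entries and $e'$ independent and uniform in $\Omega$. Since $\|\psi\|\le1$, Lemma 5 and (2.1) give

$$\operatorname{av}_{\rm all}\Lambda(B,\pi_e)\le C\kappa^2(\log k)(\sigma+u)^{5^{2-t}}.$$

Take expectations, and use Jensen's inequality and Lemma 2(i)–(ii). □

# 5 Useful Lemmas and their Proofs

## 5.1 Conditional Independence Along Entries

Fitted labels can depend on all the features. The first lemma shows that, after conditioning on a small part of the configuration, they act as independent soft labels on a typical entry. We write $H$ for entropy and $I$ for mutual information.

**Lemma 1.** *Let $z_v$, $v\in V$, be random labels from a set of size $K\ge2$, and let $T$ take finitely many values. Both may depend arbitrarily on the features. Put $\rho=\delta^{1/(t+1)}$. There are a random variable $W$ that determines $T$, and $W$-measurable soft labels $\pi_v$ on this label set, such that for both choices of $Q$,*

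$$\mathbb E\operatorname{av}_Q\mathrm{TV}\big(\mathrm{Law}(x_e,z_e\mid W),\pi_e\big)\le C\big(\rho\log K+H(T)/n\big)^{1/2}.$$

*Proof.* Both choices of $Q$ have two properties. A given index lies in a random entry with probability at most $C/n$. Two independent entries conditioned to contain $v$ share another index with probability at most $C\delta$.

Let $S$ contain each index with probability $\rho$, independently of everything else. Set $W=(S,T,x_S,z_S)$ and

$$\pi_v(dx,a)=\mu_j(dx)\,\mathbb P(z_v=a\mid x_v=x,W).$$

An entry meets $S$ with probability at most $t\rho$. For such entries we bound the total variation by 1.

Now fix $S$, and write $h_v(S)=H(z_v\mid x_v,T,x_{S\setminus v},z_{S\setminus v})$. This lies in $[0,\log K]$ and decreases as $S$ grows. For $e\cap S=\emptyset$, the chain rule gives

$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_e,z_e\mid W)\,\|\,\pi_e\big)&=I(x_e;W)+\sum_{v\in e}H(z_v\mid x_v,W)-H(z_e\mid x_e,W)\\&\le I(x_e;W)+\sum_{v\in e}\big[h_v(S)-h_v(S\cup e)\big].\end{aligned}$$

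To bound the first term, order $V\setminus S$ and put $c_v=I(x_v;W,(x_{v'})_{v'<v})$. Independence of the features gives

$$I(x_e;W)\le\sum_{v\in e}c_v,\qquad\sum_{v\notin S}c_v=I(x_{V\setminus S};W)\le H(T)+|S|\log K.$$

After averaging over $e$ and $S$, this term contributes at most $C(H(T)/n+\rho\log K)$.

For the second term, fix $v$ and draw $e$ from $Q$ conditioned on $v\in e$. Let

$$\ell_v(S)=\rho^{1-t}\,Q(e\setminus v\subset S\mid v\in e).$$

Adding $e\setminus v$ to $S$ has the same effect on its law as conditioning on $e\setminus v\subset S$. Hence $\mathbb Eh_v(S\cup e)=\mathbb E[h_v(S)\ell_v(S)]$. We have $\mathbb E\ell_v=1$, and the second property of $Q$ gives

$$\operatorname{Var}\ell_v\le C\delta\rho^{1-t}=C\rho^2.$$

Therefore $\mathbb E[h_v(S)-h_v(S\cup e)]\le C\rho\log K$. Pinsker's and Jensen's inequalities finish the proof. □

## 5.2 The Effect of the Penalty

**Lemma 2.** *Let $M$ near-optimal fits be chosen in any measurable way, possibly using the features. There is a random variable $W$ that determines their arrays, and each fit $(B,z)$ has $W$-measurable soft labels, such that*

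*(i) $\mathbb E\operatorname{av}_Q\mathrm{TV}(\mathrm{Law}(x_e,z_e\mid W),\pi_e)\le Ck^{-4}$ for both choices of $Q$;*

*(ii) $\mathbb Eu\le C(r_k^2+k^{-1/2})$.*

*Here $C$ may also depend on $M$. Moreover,*

*(iii) $\mathbb E\operatorname{dist}(R,\mathcal C)^2\le C(r_k^2+k^{-1})$.*

*Proof.* Apply Lemma 1 to the combined labels, with $K=k^M$. Let $T$ record all the arrays and label frequencies. Since $N\le n^t$,

$$H(T)\le M\big(k^t\log(2k+1)+tk\log(N+1)\big)\le Ck^{t+1}\sqrt n.$$

Take the marginal for each fit. Then (2.1) and (3.1) give (i).

Let $\mathcal L_0$ be the score with $R$ in place of $A$, and let

$$Z=\max_{(B,z)}\big|\operatorname{av}_\Omega(\eta_e+\xi_e)B(z_e)\big|.$$

Replacing $\mathcal L$ by $\mathcal L_0$ changes the difference of any two scores by at most $4Z$. The logarithm of the number of fits is at most $Cnk^{t+1}$. Hoeffding's inequality and (3.1) give

$$\mathbb EZ\le\zeta+C\sqrt{nk^{t+1}/N}\le Ck^{-4}.$$

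Define

$$\mathrm{OPT}=\inf\Big[\Lambda\Big(B,\bigotimes_j\pi_j\Big)+\frac1k\sum_j\operatorname{Gini}(\nu_j)\Big],$$

over admissible arrays $B$ and one soft label $\pi_j$ per mode, with second marginal $\nu_j$. Partitions of the feature spaces show that $\mathrm{OPT}\le(tr_k+1/k)^2+t/k$.

Take $(B^*,\pi^*)$ within $k^{-4}$ of this infimum. Draw $z_v^*\sim\pi_j^*(\cdot\mid x_v)$ independently. Concavity of the penalty gives

$$\mathbb E\mathcal L_0(B^*,z^*)\le\mathrm{OPT}+k^{-4}.\tag{5.1}$$

Every near-optimal fit therefore has $\mathbb E\mathcal L_0(B,z)\le\mathrm{OPT}+Ck^{-3}$.

Since $W$ determines $\hat\nu_j$, we have $\hat\nu_j=\sum_{v\in V_j}p_v\mathrm{Law}(z_v\mid W)$. By (i), $\mathbb E\|\hat\nu_j-\bar\nu_j\|_1\le Ck^{-4}$. Using (i) for the squared loss as well,

$$\mathbb E\mathcal L_0(B,z)\ge\mathbb E\Big[\operatorname{av}_\Omega\Lambda(B,\pi_e)+\frac1k\sum_j\operatorname{Gini}(\bar\nu_j)\Big]-Ck^{-4}.$$

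This bounds the expected first term of $u$ by $\mathrm{OPT}+Ck^{-3}$. Next,

$$\operatorname{Gini}(\bar\nu_j)=\sum_{v\in V_j}p_v\operatorname{Gini}(\nu_v)+\sum_{v\in V_j}p_v\|\nu_v-\bar\nu_j\|_2^2.$$

Each $(B,\pi_e)$ is a candidate in the definition of $\mathrm{OPT}$. Hence

$$\mathbb E\mathcal L_0(B,z)\ge\mathrm{OPT}+\frac1k\,\mathbb E\sum_j\sum_{v\in V_j}p_v\|\nu_v-\bar\nu_j\|_2^2-Ck^{-4}.\tag{5.2}$$

The expected double sum is thus at most $Ck^{-2}$. Since $\|\cdot\|_1\le\sqrt k\|\cdot\|_2$, this proves (ii).

Finally, compare (5.1) with (5.2) for an exact minimizer of $\mathcal L$. We get $\mathbb E[\mathcal L(B^*,z^*)-\min\mathcal L]\le Ck^{-4}$. By Markov's inequality, $(B^*,z^*)$ is near-optimal except with probability $C/k$. Its mean squared error is at most $\mathrm{OPT}+k^{-4}$, which proves (iii). □

## 5.3 Rounding to Symmetries

**Lemma 3.** *There is a bounded function $\omega$, depending only on the model and $C_0$, with $\omega(u)\to0$ as $u\to0$, such that the following holds. For every array $B$ and soft labels $(\pi_v)$, some relabelling $g$ has cost at most $\omega(u)+1/k$ and satisfies*

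$$\operatorname{av}_{\rm all}\int|B(a)-f(g_ex)|\,d\pi_e\le\omega(u)+1/k.$$

*The relabelling can be chosen measurably.*

*Proof.* The couplings $\lambda_j$ of $\mu_j$ with itself form a weakly compact set. Consider the continuous functions

$$\Phi(\lambda)=\int|f(x)-f(x')|\,d\bigotimes_j\lambda_j,\qquad\Psi_j(\lambda_j)=\min_{g_j\in G_j}\int d_j(x',g_jx)\,d\lambda_j.$$

Suppose $\Phi(\lambda)=0$. Then $f(x)=f(x')$ throughout the product of the supports of the $\lambda_j$. Each support projects onto $\mathcal X_j$ in both coordinates. For $(y,y')$ and $(\tilde y,\tilde y')$ in the support of $\lambda_j$, taking the supremum over the other modes gives

$$d_j(y,\tilde y)=d_j(y',\tilde y').$$

So this support is the graph of a bijective isometry, which preserves $\mu_j$. Hence every $\Psi_j(\lambda_j)$ vanishes. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ with

$$\sum_j\Psi_j\le\epsilon+C_\epsilon\Phi.\tag{5.3}$$

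Choose $o\in\Omega$ with $\Lambda(B,\pi_o)+\sum_j\|\nu_{o_j}-\bar\nu_j\|_1\le u$. For $v\in V_j$, glue $\pi_v$ and $\pi_{o_j}$ along a maximal coupling of their labels. This gives a law $\Theta_v$ of $(x,a,a',x')$ with

$$(x,a)\sim\pi_v,\qquad(x',a')\sim\pi_{o_j},\qquad\mathbb P(a\ne a')=\tfrac12\|\nu_v-\nu_{o_j}\|_1.$$

Write $\Theta_e=\bigotimes_j\Theta_{e_j}$. Since $u$ is bounded,

$$\operatorname{av}_Q\int|B(a)-f(x')|\,d\Theta_e\le C\sqrt u.\tag{5.4}$$

Let $\lambda_v$ be the law of $(x,x')$ under $\Theta_v$. By (3.2) and (5.4), $\operatorname{av}_\Omega\Phi(\lambda_e)\le C\sqrt u$. Let $g_v$ attain $\Psi_j(\lambda_v)$. Averaging (5.3) and using (2.1) and (5.4), we get

$$\operatorname{av}_Q\int|B(a)-f(g_ex)|\,d\pi_e\le C\big(\epsilon+(1+C_\epsilon)\sqrt u\big).$$

The cost of $g$ exceeds the left side for $Q=\Omega$ by at most $\sqrt u$. Taking the infimum over $\epsilon$ defines $\omega$. Both quantities are continuous in $g$, so the slack $1/k$ lets us choose the first suitable member of a countable dense set. □

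## 5.4 From Phases to Compact Groups

**Lemma 4.** *On a phase-rigid regular sequence, every sequence of relabellings with vanishing cost satisfies $\operatorname{av}_{\rm all}\|f\circ g_e-f\|_1\to0$.*

*Proof.* By compactness, it suffices to consider subsequences along which the laws of $g_e$ under both averages converge. Call the limits $m$ and $m'$. Then $m$ is supported on $\Gamma$. By (2.1), $m'$ has support $\prod_j\operatorname{supp}m_j$, where the $m_j$ are the marginals of $m$.

Multiplying on the left by a fixed element of $\Gamma$ does not change $f\circ g_e$. So we may assume that $\operatorname{supp}m$ contains the identity. Let $\mathsf H\subset\Gamma$ be the closed subgroup that this support generates, with projections $\mathsf H_j$. If $\mathsf H=\prod_j\mathsf H_j$, then $m'$ is supported on $\Gamma$ and we are done.

Otherwise, choose a minimal set $J$ of modes for which the projection $\mathsf H_J$ differs from $\prod_{j\in J}\mathsf H_j$. Then $|J|\ge2$. We construct continuous maps $\chi_j:\mathsf H_j\to\mathbb T$ with $\chi_j(1)=1$ such that

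$$\prod_j\chi_j(h_j)=1\ \text{ on }\mathsf H,\qquad\text{some }\chi_j\text{ is not identically 1 on }\operatorname{supp}m_j.\tag{5.5}$$

Outside $J$, take $\chi_j=1$.

*Case $|J|=2$,* say $J=\{1,2\}$. The set $\mathsf N=\{h:(1,h)\in\mathsf H_J\}$ is a proper closed normal subgroup of $\mathsf H_2$. For $(h_1,h_2)\in\mathsf H_J$, the coset $h_2\mathsf N$ is a function $\alpha(h_1)$. This function has compact graph and is therefore continuous.

Since $\operatorname{supp}m_2$ generates $\mathsf H_2$, it contains some $h\notin\mathsf N$. Choose a continuous $\varphi:\mathsf H_2/\mathsf N\to\mathbb T$ with $\varphi(\mathsf N)=1\ne\varphi(h\mathsf N)$. Put $\chi_1=\overline{\varphi\circ\alpha}$ and $\chi_2(h_2)=\varphi(h_2\mathsf N)$.

*Case $|J|\ge3$.* Take distinct $j,l,l'\in J$ and $h,h'\in\mathsf H_j$. By minimality, $\mathsf H_J$ has an element equal to $h$ at $j$ and trivial outside $\{j,l\}$. It has another equal to $h'$ at $j$ and trivial outside $\{j,l'\}$. Their commutator is $[h,h']$ at $j$ and trivial elsewhere.

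Thus $\mathsf H_J$ contains the commutator subgroup of $\prod_{j\in J}\mathsf H_j$. The quotient is a nontrivial compact abelian group, so it has a nontrivial continuous character. The restrictions of this character to the factors satisfy (5.5), because $\operatorname{supp}m_j$ generates $\mathsf H_j$.

Now move each $g_v$ to a nearest point of $\mathsf H_j$, which leaves both limit laws unchanged, and set $w_v=\chi_j(g_v)$. By (5.5), $\operatorname{av}_\Omega|w_e-1|^2\to0$. But $\prod_j\chi_j\ne1$ at some point $(1,\dots,h,\dots,1)$ of $\operatorname{supp}m'$. So $\operatorname{av}_{\rm all}|w_e-1|^2$ has a positive limit, contradicting phase rigidity. □

## 5.5 From Phases to Unitary Operators

The last lemma is a quantitative counterpart of Lemma 4. Its logarithmic dependence on dimension is what makes Theorem 3 useful for feature spaces of any finite dimension. An operator on one factor of a tensor product acts as the identity on the others.

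**Lemma 5.** *Assume (4.3). Let $J$ be a set of $r\ge2$ modes. For $j\in J$, let $\mathcal H_j$ be a finite-dimensional complex Hilbert space with a subspace $E_j$ of dimension at most $k$, where $k\ge2$. Let $\psi\in\bigotimes_{j\in J}E_j$ have norm at most 1. For $v\in V_j$, let $U_v$ be a unitary on $\mathcal H_j$, and put $U_e=\prod_{j\in J}U_{e_j}$. With $e,e'$ independent and uniform in $\Omega$, set*

$$\theta=\sigma+\mathbb E\|U_e\psi-U_{e'}\psi\|^2.$$

*Then, for every $j\in J$,*

$$\mathbb E\|U_{e_j}\psi-U_{e'_j}\psi\|^2\le C\kappa^2(\log k)\,\theta^{5^{2-r}}.$$

*Proof.* By scaling we may take $\|\psi\|=1$, and by continuity $\sigma>0$. Name two modes of $J$ as 1 and 2. Resampling one coordinate of a uniform entry shows, by (4.3) and (2.1), that

$$\mathbb E|w_{e_j}-w_{e'_j}|^2\le C\kappa\big(\operatorname{av}_\Omega|w_e-1|^2+\sigma\big).\tag{5.6}$$

We use this with $w=1$ outside $J$, and argue by induction on $r$.

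**The case $r=2$.** Choose $o\in\Omega$ with $\operatorname{av}_\Omega\|U_e\psi-U_o\psi\|^2\le\theta$. Put $a_v=U_v\psi$ on $V_1$ and $a_v=U_v^*U_o\psi$ on $V_2$. Then $\operatorname{av}_\Omega\|a_{e_1}-a_{e_2}\|^2\le\theta$.

Let $\gamma$ be a standard Gaussian vector in the underlying real space. Set $w_v=\exp(\pm i\langle\gamma,a_v\rangle_{\mathbb R})$, with opposite signs in the two modes. For $\|a\|\le2$, the quantity

$$\mathbb E|e^{i\langle\gamma,a\rangle_{\mathbb R}}-1|^2=2(1-e^{-\|a\|^2/2})$$

is within constant factors of $\|a\|^2$. Averaging (5.6) over $\gamma$ gives the bound $C\kappa\theta$ for mode 1. Mode 2 is symmetric.

For $r\ge3$, put $\theta_1=\kappa^2(\log k)\theta^{5^{3-r}}$. Then $\theta\le C\theta_1$. We may assume $\theta_1\le1$, since otherwise the claim is trivial.

**Step 1: moving operators between modes.** For a unitary $X$ on one mode, define

$$\Delta(X)=\max_{l\in J}\ \min_{Y\text{ unitary on mode }l}\|X\psi-Y\psi\|.$$

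Write $\psi$ as a matrix $\Psi$ with columns indexed by mode $l$, and let $S_l=(\Psi\Psi^*)^{1/2}$. If $X$ acts on a mode other than $l$, polar decomposition gives Uhlmann's formula [24] and the bound

$$\min_Y\|X\psi-Y\psi\|^2=2-2\|S_lXS_l\|_{\rm tr}\le2-2\operatorname{tr}(S_lXS_lX^*)=\|XS_lX^*-S_l\|_F^2.\tag{5.7}$$

The matrix $S_l$ is a unit vector in $\bigotimes_{j\in J\setminus l}(E_j\otimes\bar E_j)$, and conjugation by $U_v$ is a unitary on one mode. By (A2), the value of $\theta$ for this system is at most $2\theta$. The induction hypothesis, with dimension $k^2$, gives for $j\ne l$

$$\mathbb E\|U_{e_j}S_lU_{e_j}^*-U_{e'_j}S_lU_{e'_j}^*\|_F^2\le C\theta_1.$$

Replacing every $U_v$ by $U_{o_j}^*U_v$, for a fixed $o\in\Omega$, does not change the quantity to be bounded. By averaging over $o$ and using (5.7), we can choose $o$ so that afterwards

$$\operatorname{av}_\Omega\Big[\|U_e\psi-\psi\|^2+\sum_{j\in J}\Delta(U_{e_j})^2\Big]\le C\theta_1.\tag{5.8}$$

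**Step 2: approximate commutation.** Let $X,X'$ act on the same mode, and let $Y,Y'$ be their best substitutes on other modes. Since $XY'=Y'X$,

$$\|XX'\psi-Y'Y\psi\|\le\Delta(X)+\Delta(X').$$

Take $Y,Y'$ first on a common mode and then on two distinct modes, which is possible because $r\ge3$. We obtain

$$\Delta(XX')\le\Delta(X)+\Delta(X'),\qquad\|(XX'-X'X)\psi\|\le2\Delta(X)+2\Delta(X').\tag{5.9}$$

For each $v$, let $P_v$ and $P_v'$ be best substitutes for $U_v$ on modes 1 and 2. Then $\Delta(P_v)\le2\Delta(U_v)$.

**Step 3: a random common eigenvector.** A *random index* means $e_j$, with $e\in\Omega$ and $j\in J$ uniform. Put

$$M=\lceil\theta_1^{-2/5}\rceil,\qquad\beta=M^2\theta_1+\sqrt{(\log k)/M}\le C\sqrt{\log k}\,\theta_1^{1/5}.$$

Start from $\phi_0=\psi$. Given $\phi_s$, draw a fresh random index $v$. For $c\in\{\pm1,\pm i\}$, let $K_c=(I+cP_v)/\sqrt8$. These operators satisfy

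$$\sum_cK_c^*K_c=I,\qquad\sum_c\bar cK_c^*K_c=P_v/2.$$

Choose $c$ with probability $\|K_c\phi_s\|^2$, and set $\phi_{s+1}=K_c\phi_s/\|K_c\phi_s\|$.

Averaged over $c$, one step sends $\phi\phi^*$ to $\frac12(\phi\phi^*+P_v\phi\phi^*P_v^*)$. Hence $\mathbb E\phi_s\phi_s^*=\mathbb E(X\psi)(X\psi)^*$, where $X$ is a random subproduct of the operators $P_v$ drawn so far. By (5.8) and (5.9), $\mathbb E\Delta(X)^2\le CM^2\theta_1$ for $s\le M$.

Let $L$ be a fixed difference of two tensor products of unitaries, whose factors on mode 1 are $Z$ and $Z'$. Commuting $L$ past $X$ by (5.9) gives

$$\Big|\big(\mathbb E\|L\phi_s\|^2\big)^{1/2}-\|L\psi\|\Big|\le2\Delta(Z)+2\Delta(Z')+CM\sqrt{\theta_1}.\tag{5.10}$$

Let $\tau_s$ be the partial trace of $\phi_s\phi_s^*$ onto mode 2. The steps act on mode 1, so $(\tau_s)$ is a martingale of density matrices. Its initial rank is at most $k$. By (A3), there is a deterministic $s<M$ with

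$$\mathbb E\|\tau_{s+1}-\tau_s\|_{\rm tr}^2\le2(\log k)/M.$$

Put $\phi=\phi_s$, and let $\Pi$ be the projection orthogonal to $\phi$. Conditionally on $\phi$ and the next index $v$, the identities for $K_c$ give

$$\mathbb E\big[\bar c\operatorname{tr}\big(P_v'^*(\tau_{s+1}-\tau_s)\big)\big]=\tfrac12\langle\Pi P'_v\phi,\Pi P_v\phi\rangle.$$

So the expected modulus of this inner product is at most $C\beta$. Also,

$$\|\Pi P_v\phi\|^2\le\|(P_v-P'_v)\phi\|^2+2|\langle\Pi P'_v\phi,\Pi P_v\phi\rangle|.$$

Apply (5.10) to $P_v-P_v'$ and to $U_v-P_v$. For a random index $v$ independent of $\phi$, we conclude that $\mathbb E\|\Pi U_v\phi\|^2\le C\beta$.

**Step 4: using phase rigidity.** Let $w_v$ be the phase of $\langle\phi,U_v\phi\rangle$, or 1 if this number vanishes. Then $\|U_v\phi-w_v\phi\|^2\le2\|\Pi U_v\phi\|^2$, and

$$|w_e-1|\le\|(U_e-I)\phi\|+\sum_{j\in J}\|U_{e_j}\phi-w_{e_j}\phi\|.$$

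By (5.8) and (5.10), $\mathbb E\operatorname{av}_\Omega|w_e-1|^2\le C\beta$. Since $\sigma\le C\beta$, (5.6) yields

$$\mathbb E\|(U_{e_j}-U_{e'_j})\phi\|^2\le C\kappa\beta.$$

A last use of (5.10) replaces $\phi$ by $\psi$. Finally, $\kappa\beta\le C\kappa^2(\log k)\theta^{5^{2-r}}$. □

# 6 Examples

The negative examples below have phases with $w_e=1$ on every observed entry. By (4.1) and Theorem 2(ii), they fail even without noise or perturbations.

## 6.1 Block Designs and Integer Stencils

Take modes of equal size, each split into $q$ equal groups. Observe the blocks in a fixed template $\mathcal T\subset[q]^t$ that meets every group. This pattern is regular, with $\delta=O(1/n)$. For a block $c$, let $\mathbf 1_c\in\mathbb Z^{tq}$ indicate its $t$ groups.

**Corollary 1.** *This pattern permits consistent completion for every model if and only if every $\mathbf 1_c$ is an integer combination of the $\mathbf 1_{c'}$ with $c'\in\mathcal T$. In that case, (4.3) holds with $\sigma=0$ and $\kappa$ depending only on $\mathcal T$.*

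*Proof.* Suppose $\mathbf 1_c=\sum_{c'\in\mathcal T}a_{c'}\mathbf 1_{c'}$ with integer coefficients. Choose one uniform index from each group. This gives a uniform entry $e(c')$ in each block, and

$$w_{e(c)}=\prod_{c'}w_{e(c')}^{a_{c'}}.$$

Hence $|w_{e(c)}-1|\le\sum_{c'}|a_{c'}|\,|w_{e(c')}-1|$. Squaring and averaging gives (4.3).

If some $\mathbf 1_c$ lies outside the integer span, there is a character of $\mathbb Z^{tq}$ that is trivial on the span and nontrivial at $\mathbf 1_c$. It defines phases with $w_e=1$ on $\Omega$ and a fixed value $w_e\ne1$ throughout block $c$. □

The first template in (1.1) meets this condition. The second admits the phases $(-1)^{\text{group}}$. On it, every estimator has $\mathrm{MSE}\ge1/4$ in the cosine model.

## 6.2 Latin Squares

For a finite group $G$, let $\Omega=\{(a,a',aa'):a,a'\in G\}$. These patterns are regular as $|G|\to\infty$. In each flattening, every column has a single observation, so no two rows overlap. Recall that $G$ is *perfect* if it has no nontrivial homomorphism to $\mathbb T$.

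**Corollary 2.** *If $G$ is perfect, (4.3) holds with $\kappa=49$ and $\sigma=0$. Otherwise, every estimator has $\mathrm{MSE}\ge1/4$ in the cosine model.*

*Proof.* A nontrivial character $\chi$ gives the phases $(\chi,\chi,\bar\chi)$, for which $\operatorname{av}_{\rm all}|w_e-1|^2=2$. Now use (4.1).

Let $G$ be perfect, and put $\epsilon=\operatorname{av}_\Omega|w_e-1|^2$. Let $\alpha_j$ be the modulus of the mean of $w$ on $V_j$, and let $\beta_j^2=1-\alpha_j^2$ be its variance. Pairwise independence, (A4) and Cauchy–Schwarz give, for each $j$,

$$1-\epsilon/2\le\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3/\sqrt2\le\sqrt{1-\beta_j^2/2}\le1-\beta_j^2/4.$$

Thus $\beta_j^2\le2\epsilon$. Comparing a uniform entry with an independent observed entry gives

$$\big(\operatorname{av}_{\rm all}|w_e-1|^2\big)^{1/2}\le\sqrt\epsilon+\sqrt2\sum_j\beta_j\le7\sqrt\epsilon.\qquad\square$$

## 6.3 Sparse Patterns

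**Walks:** Following [13], let $\Omega$ consist of the walks with $t$ vertices in a simple $d$-regular graph. Suppose all normalized eigenvalues except the first have modulus at most a fixed $\lambda<1$. Then $\delta\le t/d$, and (4.3) holds with $\sigma=0$ and $\kappa=\kappa(t,\lambda)$.

To see this, put $\epsilon=\operatorname{av}_\Omega|w_e-1|^2$. The phase $w_{e_1}$ is within $\sqrt\epsilon$ in $L^2$ of a function of $e_2,\dots,e_t$. By the Markov property,

$$(1-\lambda^2)\operatorname{Var}(w_{e_1})\le\mathbb E\operatorname{Var}(w_{e_1}\mid e_2)\le\epsilon.$$

Replace the first phase by a nearest constant in $\mathbb T$, absorb that constant into the second phase, and repeat. Every mode is then within $O(\sqrt\epsilon)$ of a constant, and these constants multiply to 1. So any fixed spectral gap suffices as $d\to\infty$, however slowly.

**Random thinning:** Suppose a regular sequence satisfies (4.3) with $\sigma=0$. Keep each entry independently with probability $p$, where $pD/\log n\to\infty$. Chernoff bounds show that the thinned sequence is almost surely regular for large $n$.

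It also satisfies (4.3) with the same $\kappa$ and $\sigma=Cs$, where $s=(pD)^{-1/3}$. Indeed, round the phases to a grid of mesh $s$. There are $(C/s)^n$ rounded maps. For each, Bernstein's inequality bounds the probability that the observed average changes by more than $Cs$ by $Ce^{-pNs^2/C}$. A union bound finishes the argument. Thus the positive examples above survive thinning to $n\log^2n$ observations, whenever they contain that many.

# 7 Conclusion and Future Work

On regular patterns with independent features, stable completion is limited only by symmetries of the latent function that vary across indices. A pattern rules out such symmetries for all models as soon as it rules them out for phases. Several questions remain.

**Computation:** Our estimator searches over all fits. For $t\ge3$, the problem includes sparse noisy parity, for which no polynomial-time method is known at nearly linear sample size; see [3]. It would be useful to identify the patterns that admit efficient algorithms.

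**Sharp rates:** The exponent in Theorem 3 is small. We do not know whether every regular pattern satisfying (4.3) with bounded $\kappa$ and $\sigma=0$ supports the rate available under uniform sampling.

**Irregular patterns:** Lemma 1 uses comparable degrees and small overlaps. We do not treat modes of very different sizes, or patterns that depend on the features.

**Removing stability:** Without perturbations, our lower bound is $\mathcal A_n(0)$ and our upper bound is $\mathcal A$. We have not determined the optimal error when their limits differ.

# Appendix: Standard Facts

**(A1) Enclosing balls.** The center of the smallest ball containing a finite subset of Euclidean space is a convex combination of points of that set lying on the boundary of the ball.

**(A2) Araki–Yamagami inequality [1].** For matrices $X,Y$ of the same size,

$$\|(XX^*)^{1/2}-(YY^*)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$

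**(A3) Quantum Pinsker inequality [24].** A density matrix is positive semidefinite with trace 1. For two such matrices,

$$\tfrac12\|\tau'-\tau\|_{\rm tr}^2\le\operatorname{tr}\tau'(\log\tau'-\log\tau).$$

For consecutive terms of a martingale, the expected right side is the expected decrease of the entropy $-\operatorname{tr}\tau\log\tau$. Summing gives $\sum_s\mathbb E\|\tau_{s+1}-\tau_s\|_{\rm tr}^2\le2\log\operatorname{rank}\tau_0$.

**(A4) Mixing in groups [2, 11].** Suppose every nontrivial irreducible complex representation of a finite group $G$ has dimension at least $d$. For mean-zero functions $h_1,h_2,h_3$ on $G$ and independent uniform $a,a'$,

$$|\mathbb E\,h_1(a)h_2(a')h_3(aa')|\le d^{-1/2}\|h_1\|_2\|h_2\|_2\|h_3\|_2,$$

where the norms refer to the uniform probability measure. For a perfect group, one may take $d=2$.
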